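\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\THR}{\mathrm{THR}}
\newcommand{\Boost}{\textup{\textsc{Boost}}}
\newcommand{\Zbb}{\mathbb{Z}}

\title{Derandomizing a Vote with Few Bits:\\ Threshold Circuits of Depth $O(\log n\log\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composing small threshold gates into a large one is a standard way of extending secure protocols from a few players to many. It is open whether, for $k\ge3$, the $(n+1)$-out-of-$(kn+1)$ function can be built in logarithmic depth from $2$-out-of-$(k+1)$ gates alone. The best known depth is $O(\log^2n)$, even non-explicitly. We reduce it to $O(\log n\log\log n)$, with circuits of polynomial size that are constructed in polynomial time. This is optimal up to the factor $\log\log n$, which we do not remove. The underlying task is a derandomization: $k$ parties know that a random voter is good on average, and must name a single good voter. Our solution, like the PAC-Bayesian partition bound of Leblanc and Germain, combines conditioning with a gap in the values that a vote can take. For weighted votes with $N$ voters, we reach depth $O(\log N)$ whenever the partition gap is at least $N^{-1/\log\log N}$.
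\end{abstract}

\section{Introduction}

Player emulation, introduced by \citet{HM00}, builds a secure protocol for many players by composing a protocol for a few players with itself. \citet{Cohen13} showed that the composition is efficient when it follows a shallow formula of small threshold gates, since its cost is exponential in the depth. Write $\THR^b_a$ for the function of $b$ bits that equals $1$ when at least $a$ of them equal $1$. To tolerate any corrupted fraction below $1/k$, one needs a formula for $\THR^{kn+1}_{n+1}$ made only of $\THR^{k+1}_2$ gates and variables. Passive adversaries correspond to $k=2$ and active ones to $k=3$.

For $k=2$, the amplification method of \citet{Valiant84} gives depth $O(\log n)$, and \citet{KP20} obtained this depth explicitly. For $k\ge3$, amplification does not produce the right threshold. \citet{Cohen13} reached logarithmic depth only for an approximate threshold. \citet{KP20} computed the exact one in depth $O(\log^2n)$ and left open whether $O(\log n)$ is possible. They also showed that the optimal depth is, up to a constant factor, the communication needed by $k$ parties, each holding a set of at most $n$ voters out of $kn+1$, to find a voter outside all the sets.

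In this game, a uniformly drawn voter belongs to fewer than one set on average. The parties must turn this guarantee on a random voter into a guarantee on a single one. \citet{LG25} study a conversion of this kind for PAC-Bayes bounds. They split an average according to whether a deterministic vote errs. They then use the partition problem to show that, given an error, the weight of the mistaken voters has to jump over a gap. Two similar steps appear in our search, which is allowed to guess. We arrange that a wrong guess is wrong by a large amount, so that the voters it discarded are much better than average. A wrong guess then makes as much progress as a right one.

\paragraph{Contributions.}
We give a deterministic protocol that finds a positive coordinate in a sum of $k$ privately held vectors with positive total (Theorem~\ref{thm:protocol}). From it we derive, for every fixed $k$, explicit polynomial-size circuits for $\THR^{kn+1}_{n+1}$ of depth $O(\log n\log\log n)$ (Theorem~\ref{thm:main}). The optimal depth is therefore $(\log n)^{1+o(1)}$. We then treat weighted votes, with a depth governed by their partition gap (Theorem~\ref{thm:weighted}). Whether the exact threshold admits depth $O(\log n)$ remains open.

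\section{Background and definitions}

\paragraph{Notation.}
Logarithms are in base two and $[N]=\{1,\dots,N\}$. For $a\in\mathbb R^N$ and $W\subseteq[N]$, let $a(W)=\sum_{i\in W}a_i$. We identify $x\in\{0,1\}^N$ with its set of ones, whose size is $|x|$. The integer $k\ge2$ is the number of parties, and we put $\kappa=\lceil\log k\rceil$ and $K=2^\kappa$.

\paragraph{Circuits.}
A \emph{$k$-circuit} is a Boolean circuit whose gates all compute $\THR^{k+1}_2$ and whose inputs are variables. Wires may be repeated. Constants and negations are not allowed. A $k$-circuit of depth $D$ unfolds into a formula with at most $(k+1)^D$ leaves. In statements about circuits, $k$ is fixed and implicit constants may depend on it.

\paragraph{Protocols.}
All protocols are deterministic. In each \emph{round}, every party broadcasts one bit, which depends on its own input and on the earlier rounds.

\section{Derandomization protocols}\label{sec:protocol}

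We first state the task in a form that does not mention circuits.

\begin{definition}[Derandomization game]
Let $0<\gamma\le B$ be public. Party $j\in[k]$ holds $a^j\in\mathbb R^N$, and $d=a^1+\dots+a^k$. The inputs are \emph{admissible} if $d([N])\ge\gamma$ and $\|d\|_1\le B$. On admissible inputs, the parties must output an index $i$ with $d_i>0$.
\end{definition}

For instance, $k$ sites may each hold part of a sample, with $d_i$ the amount by which classifier $i$ beats a target number of errors on the whole sample. The promise says that the uniform Gibbs classifier beats the target.

Suppose the entries are integers of size polynomial in $N$. Binary search solves the game with $\log N$ halvings. Each halving takes $O(\log N)$ rounds, because the parties' partial sums can be large and nearly cancel. We will send only a few middle digits of these sums and guess that the higher digits cancel.

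\subsection{A general principle}

Let $G(W)=d(W)/|W|$ be the Gibbs average over a nonempty set $W$. Conditioning on whether a voter drawn from $I$ falls in a nonempty proper subset $J$ gives
\begin{equation}\label{eq:split}
G(I)=\pi\,G(J)+(1-\pi)\,G(I\setminus J),\qquad \pi=|J|/|I|.
\end{equation}
This is the decomposition behind Proposition~1 of \citet{LG25}, with an event on voters in place of an event on examples. As in their work, it becomes useful once one term is known to avoid an interval. Their interval comes from the subset sums of the weights. Ours comes from knowing a sum modulo $M$. For $\theta,M>0$, define
\[
\Gamma(\theta,M)=[\theta,\,3M/4]+M\Zbb .
\]

\begin{restatable}[Conditioning with a gap]{proposition}{gapprop}\label{prop:gap}
Every $t\in\Gamma(\theta,M)$ satisfies $t\ge\theta$ or $t\le-M/4$. Consequently, if $J\subseteq I$ and $d(J)\in\Gamma(\theta,M)$, then
\[
d(J)\ge\theta\qquad\text{or}\qquad d(I\setminus J)\ge d(I)+M/4 .
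\]
\end{restatable}

Full proofs of all statements are in Appendix~\ref{app:proofs}. A search carried out modulo $M$ may end at a set $J$ that only appears to have a positive sum. In that case, Proposition~\ref{prop:gap} says that removing $J$ raises the sum by at least $M/4$.

\subsection{Readings and claims}

To drop the low digits as well, we use rounded sums. For $\theta>0$, let
\[
d_\theta(W)=\frac\theta K\sum_{j=1}^k\left\lfloor\frac{K a^j(W)}{\theta}\right\rfloor .
\]
Since $k\le K$ and $2\lfloor t/2\rfloor\le\lfloor t\rfloor$, we have
\begin{equation}\label{eq:round}
d(W)-\theta<d_\theta(W)\le d(W),\qquad d_{2\theta}(W)\le d_\theta(W).
\end{equation}

\begin{definition}[Reading]
Let $M/\theta\ge1$ be a power of two. To \emph{read $(W,\theta)$ modulo $M$}, each party $j$ announces $\lfloor Ka^j(W)/\theta\rfloor$ modulo $KM/\theta$, least significant bit first. This takes $\log(M/\theta)+\kappa$ rounds and reveals $d_\theta(W)$ modulo $M$.
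\end{definition}

\begin{definition}[Claim]
A \emph{claim} is a triple $(I,h,\theta)$ with $I\subseteq[N]$, $h\in\Zbb$, $\theta>0$ and $|I|\le\lceil2^h\rceil$. Its \emph{score} is $\theta\,8^{-h}$. It is \emph{valid modulo $M$} if $d_\theta(I)\in\Gamma(\theta,M)$.
\end{definition}

A claim expresses the belief that $d(I)\ge\theta$. The score rises when the set shrinks and when its believed sum grows. A true sum cannot exceed $B$, so a true claim with a high enough score concerns a single voter.

\subsection{Raising the score}

The procedure $\Boost(s,M,(I,h,\theta))$, defined for $s\in\{1,2,4,\dots\}$, multiplies the score by $2^s$.

\begin{enumerate}
\item \emph{Entry reading.} Read $(I,\theta)$ modulo $M$, and let $u\in[0,M)$ be the residue. If $u\ge2^{s+1}\theta$, select $(I,h,2^s\theta)$ and go to Step 4.
\item \emph{Candidate.} Form a claim $(J,h',\theta')$ as follows.
  \begin{itemize}
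  \item If $s=1$, let $J$ consist of the first $\lceil|I|/2\rceil$ elements of $I$, and put $h'=h-1$ and $\theta'=\theta/4$.
  \item If $s>1$, put $M'=2^{s+4}\theta$. Run $\Boost(s/2,M',\cdot)$ on $(I,h,\theta)$, and run it again on the claim returned. The candidate is the output of the second call.
  \end{itemize}
\item \emph{Test reading.} Read $(J,\theta')$ modulo $M$, and let $v\in[-M/2,M/2)$ be the residue. If $v\ge\theta'$, select the candidate. Otherwise, select $(I\setminus J,\,h-1,\,\theta/4)$ if $s=1$, and $(I\setminus J,\,h,\,2^s\theta)$ if $s>1$.
\item \emph{Exit reading.} Let $(I^*,h^*,\theta^*)$ be the selected claim. Read $(I^*,\theta^*)$ modulo $M$ and return this claim.
\end{enumerate}

The exit reading affects no decision. It will allow the parties to forget the other readings in Section~\ref{sec:votes}.

\begin{restatable}[Score amplification]{proposition}{boostprop}\label{prop:boost}
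Suppose that $M/\theta$ is a power of two in $[2^{s+4},2^{4s+4}]$ and that $(I,h,\theta)$ is valid modulo $M$. Then $\Boost(s,M,(I,h,\theta))$ returns a claim $(I^*,h^*,\theta^*)$ that is valid modulo $M$ and satisfies
\[
I^*\subseteq I,\qquad h-s\le h^*\le h,\qquad \theta^*8^{-h^*}=2^s\,\theta\,8^{-h}.
\]
Every nested call meets the same hypotheses with its own parameters. The total number of rounds is at most $s(18\log s+6\kappa+42)$.
\end{restatable}

\begin{proof}[Proof sketch]
The two subcalls multiply the score by $2^s$, but they guarantee validity only modulo the smaller number $M'$. If the candidate passes the test, it is valid modulo $M$. If it fails, the gap forces $v\le-M'/4$, and the complement gains the same factor $2^s$. Each reading takes $O(s+\kappa)$ rounds, which gives the recurrence $T(s)\le2T(s/2)+O(s+\kappa)$.
\end{proof}

A single call, with a modulus so large that no sum wraps around, now wins the game.

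\begin{restatable}[Derandomization with few bits]{theorem}{protocolthm}\label{thm:protocol}
Let $L=\log(4NB/\gamma)$. The derandomization game has a deterministic protocol with $O(L\log(kL))$ rounds, where the implicit constant is absolute.
\end{restatable}

\section{Circuits for threshold votes}\label{sec:votes}

\subsection{Equal weights}

Let $N=kn+1$ and $Z=\{z\in\{0,1\}^N:|z|\le n\}$. When party $j$ holds $x^j\in Z$, we put
\begin{equation}\label{eq:embed}
a^j_i=1-kx^j_i,\qquad\text{so that}\qquad d_i=k\Big(1-\sum_{j=1}^kx^j_i\Big).
\end{equation}
These inputs are admissible for $\gamma=1$ and $B=k^2N$. Moreover, $d_i>0$ exactly when $i$ is a common zero of $x^1,\dots,x^k$. Theorem~\ref{thm:protocol} thus finds a common zero in $O(\log n\log\log n)$ rounds. By the equivalence of \citet[Theorem~6]{KP20}, this already bounds the optimal depth. To obtain polynomial size as well, we show that the protocol needs little memory.

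An active call \emph{retains} the bits sent so far in its own readings, and the exit readings of its finished subcalls. When it returns, all of these are erased except its own exit reading. A \emph{state} consists of the round number, the outcomes of all past comparisons in Steps 1 and 3, and the retained bits. A \emph{replacement} changes the parties' inputs to any tuple in $Z^k$ that would produce the retained bits.

\begin{restatable}[Forgetting is harmless]{proposition}{memoryprop}\label{prop:memory}
For fixed $k$ and inputs of the form \eqref{eq:embed}, the protocol of Theorem~\ref{thm:protocol} has $n^{O(1)}$ states. If arbitrary replacements are made after each round, its output is still a common zero of the final inputs.
\end{restatable}

\begin{restatable}[Large thresholds from small ones]{theorem}{mainthm}\label{thm:main}
For every fixed $k\ge2$, the function $\THR^{kn+1}_{n+1}$ has a $k$-circuit of depth $O(\log n\log\log n)$ and size $n^{O(1)}$. The circuit can be constructed deterministically in time $n^{O(1)}$.
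\end{restatable}

\begin{proof}[Proof sketch]
A $k$-circuit that vanishes on $Z$ automatically computes the threshold. Following \citet{KP20}, we track $k$ sets of inputs, together with one protocol state for each way of assigning these sets to the parties. A round splits the sets into a constant number of classes. Any $k$ classes can be handled at the next round, and a constant number of gates combines the resulting circuits. Proposition~\ref{prop:memory} bounds the number of distinct subcircuits.
\end{proof}

The threshold depends on all its variables, so every $k$-circuit for it has depth at least $\log_{k+1}(kn+1)$. Theorem~\ref{thm:main} is within a factor $O(\log\log n)$ of this bound. It also holds with any fixed gate $\THR^{kt+1}_{t+1}$, $t\ge1$, in place of $\THR^{k+1}_2$. Indeed, wiring $k$ inputs $t$ times each and one further input once turns the former gate into the latter.

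\subsection{General weights}

Let $p$ be a probability vector on $N$ voters. The Categorical Gibbs voter draws $i$ according to $p$ and outputs $x_i$. It therefore outputs $1$ with probability $p(x)=\sum_ip_ix_i$.

\begin{definition}[Partition gap]
The \emph{partition gap} of $p$ at quota $1/k$ is
\[
\gamma_k(p)=\frac1k-\max\Big\{p(x):x\in\{0,1\}^N,\ p(x)<\frac1k\Big\}.
\]
\end{definition}

When $k=2$ and the weights admit no perfectly balanced partition, $1/2+\gamma_2(p)$ is the Categorical partition lower bound of \citet{LG25}.

\begin{restatable}[Weighted votes]{theorem}{weightedthm}\label{thm:weighted}
Fix $k\ge2$. For every probability vector $p$ on $N\ge2$ voters and every $\gamma\in(0,1/k]$, there is a $k$-circuit of depth
\[
O\big(\log N+\log(1/\gamma)\log\log(4/\gamma)\big)
\]
that vanishes on every $x$ with $p(x)\le1/k-\gamma$.
\end{restatable}

\begin{proof}[Proof sketch]
Apply Theorem~\ref{thm:main} to $O(1/\gamma^2)$ independent Gibbs voters. The result rejects each such $x$ with high constant probability. A further $O(\log N)$ layers bring the failure probability below $2^{-N}$.
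\end{proof}

With $\gamma=\gamma_k(p)$, the circuit rejects every coalition of weight below $1/k$, which is the property that player emulation requires. If $\gamma\ge N^{-1/\log\log N}$, the depth is $O(\log N)$ and the circuit unfolds into a formula of polynomial size. Unlike Theorem~\ref{thm:main}, this construction is probabilistic.

\section{Related works}

\subsection{Existing threshold constructions}

\paragraph{Majority.}
Monotone formulas of logarithmic depth for majority follow from \citet{AKS83} and from \citet{Valiant84}. \citet{KP20} converted the former into explicit $2$-circuits, so our depth is not the best known for $k=2$. Our protocol does avoid expanders and sorting networks. For comparison, the simple explicit monotone circuits of \citet{DKP24} have depth $O(\log^{5/3}n)$.

\paragraph{Smaller quotas.}
For $k\ge3$, \citet{Cohen13} gave an exact construction of linear depth. They also gave an explicit one of logarithmic depth that is correct when the fraction of ones is at distance $\Omega(1/\sqrt{\log N})$ from $1/k$. The bound of \citet{KP20} comes from binary search in their multiparty version of the games of \citet{KW90}. To our knowledge, it is the best previous bound for the exact threshold.

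\subsection{Origins of the techniques}

\citet{LG25} also pair a decomposition like \eqref{eq:split} with a gap in the attainable values. We do not use their generalization bounds. \citet{BH96} use modular information in a two-party binary search to find a coordinate where two strings of different weights differ. That task places no condition on the sign of the difference, and the sign is the difficulty here. Checking a computation at geometrically spaced scales is familiar from interactive coding \citep{Schulman92}. In our protocol a failed check itself makes progress, so nothing has to be rerun.

The passage from protocols to circuits is due to \citet{KP20}, and its combining step is the recursion of \citet{HM00}. We reprove the version we need. Theorem~\ref{thm:weighted} combines our circuit with the amplification of \citet{Valiant84} and with voter sampling, as in the binomial bound of \citet{Lacasse10}.

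\subsection{Contributions in context}

Table~\ref{tab:compare} compares the constructions. \citet{KP20} note that their circuit for $k=3$ gives, by player emulation, protocols of size $2^{O(\log^2N)}$ against an active adversary controlling fewer than a third of $N$ players. Substituting Theorem~\ref{thm:main} lowers this to $N^{O(\log\log N)}$. This comparison concerns the emulation method. Over finite fields, polynomial protocols are known by other means \citep{BGW88}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Construction & Distance from the quota & Depth & Explicit\\
\midrule
\citet{Cohen13} & exact & $O(N)$ & exponential size\\
\citet{KP20} & exact & $O(\log^2N)$ & yes\\
\textbf{Theorem~\ref{thm:main}} & exact & $O(\log N\log\log N)$ & yes\\
\midrule
\citet{Cohen13} & $\Theta(1/\sqrt{\log N})$ & $O(\log N)$ & yes\\
\citet{KP20}, with sampling & $2^{-\Theta(\sqrt{\log N})}$ & $O(\log N)$ & no\\
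\textbf{Theorem~\ref{thm:weighted}} & $N^{-1/\log\log N}$ & $O(\log N)$ & no\\
\bottomrule
\end{tabular}
\caption{$k$-circuits on $N$ equally weighted voters, for fixed $k\ge3$. The fifth row is what the proof of Theorem~\ref{thm:weighted} gives when run with the earlier exact circuit.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We showed that $k$ parties can pass from a good average to a single good voter with almost logarithmic communication. They search modulo a small number, and the resulting gap lets them profit from each wrong guess. This determines the depth needed to build large thresholds from small ones, up to a factor $O(\log\log n)$.

\paragraph{Future work.}
The remaining factor is the number of levels in our recursion, each of which costs $O(\log n)$ rounds. We do not know whether it is necessary for $k\ge3$. Our conversion to circuits also has constants that grow very quickly with $k$, although the number of rounds depends only logarithmically on $k$. A more direct conversion would be needed for practical use.

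\appendix

\section{Results from the literature}

The proofs rely on two outside results. The first is used only for the construction time in Theorem~\ref{thm:main}, and the second only for Theorem~\ref{thm:weighted}.

\begin{theorem}[\citealp{Kannan87}]\label{thm:kannan}
Whether a system of rational linear inequalities with $r$ variables and encoding length $\ell$ has an integer solution can be decided deterministically in time $r^{O(r)}\ell^{O(1)}$.
\end{theorem}

\begin{theorem}[\citealp{Hoeffding63}]\label{thm:hoeffding}
For $\gamma>0$, the average of $m$ independent $\{0,1\}$-valued variables exceeds its expectation by at least $\gamma$ with probability at most $e^{-2\gamma^2m}$.
\end{theorem}

\section{Mathematical proofs}\label{app:proofs}

\gapprop*

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Write $t=r+qM$ with $r\in[\theta,3M/4]$ and $q\in\Zbb$. If $q\ge0$, then $t\ge\theta$. If $q\le-1$, then $t\le-M/4$. The second statement follows from $d(I)=d(J)+d(I\setminus J)$, which is \eqref{eq:split} with the denominators cleared.
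\end{proof}

\boostprop*

\begin{proof}[Proof of Proposition~\ref{prop:boost}]
We argue by induction on $s$. Note that the stated relations make $\theta^*/\theta$ an integer power of two, with
\begin{equation}\label{eq:range}
4^{-s}\theta\le\theta^*\le2^s\theta .
\end{equation}
Since the input claim is valid, $u\in[\theta,3M/4]$.

\emph{Selection in Step 1.}
Suppose $u\ge2^{s+1}\theta$, so that $\theta^*=2^s\theta$. By \eqref{eq:round},
\[
d_\theta(I)-\theta^*<d_{\theta^*}(I)\le d_\theta(I).
\]
Hence $d_{\theta^*}(I)$ is congruent modulo $M$ to a number in $(u-\theta^*,u]\subseteq[\theta^*,3M/4]$. The selected claim is valid, and the three relations are immediate. From now on, assume
\begin{equation}\label{eq:u}
\theta\le u<2^{s+1}\theta .
\end{equation}

\emph{The candidate when $s=1$.}
Both $J$ and $I\setminus J$ have at most $\lceil|I|/2\rceil\le\lceil2^{h-1}\rceil$ elements. So both triples that Step 3 may select are claims. Each has score $(\theta/4)8^{1-h}=2\theta8^{-h}$ and satisfies the three relations.

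\emph{The candidate when $s>1$.}
The ratio $M/M'$ is a positive integer. By \eqref{eq:u}, $u\in[\theta,M'/8)$, so $(I,h,\theta)$ is valid modulo $M'$. Also $M'/\theta=2^{s+4}$ lies in $[2^{s/2+4},2^{2s+4}]$. The first subcall therefore meets the hypotheses.

Its output $(I_1,h_1,\theta_1)$ is valid modulo $M'$, and \eqref{eq:range} gives $2^{-s}\theta\le\theta_1\le2^{s/2}\theta$. So $M'/\theta_1$ is a power of two in $[2^{s/2+4},2^{2s+4}]$, and the second subcall meets the hypotheses too.

Thus the candidate is valid modulo $M'$ and satisfies the three relations. In particular $\theta'\le2^s\theta$. The claim $(I\setminus J,h,2^s\theta)$ also satisfies the three relations. Finally, $v\equiv d_{\theta'}(J)$ modulo $M$, hence modulo $M'$, and so
\begin{equation}\label{eq:v}
v\in\Gamma(\theta',M').
\end{equation}

\emph{Selection in Step 3.}
If $v\ge\theta'$, then $v\in[\theta',M/2)$ and the candidate is valid modulo $M$.

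Suppose $v<\theta'$. Write $d_\theta(I)=u+q_1M$ and $d_{\theta'}(J)=v+q_2M$ with $q_1,q_2\in\Zbb$, and put
\[
w=d_{\theta^*}(I\setminus J)-(q_1-q_2)M .
\]
We must show that $w\in[\theta^*,3M/4]$. Applying \eqref{eq:round} to the three terms of $d(I\setminus J)=d(I)-d(J)$ gives
\[
u-v-\theta'-\theta^*<w<u-v+\theta .
\]
For the upper bound, \eqref{eq:u} and $M\ge2^{s+4}\theta$ give $u+\theta\le M/4$, while $-v\le M/2$. For the lower bound there are two cases.
\begin{itemize}
\item If $s=1$, then $u\ge\theta$ and $v<\theta'=\theta^*=\theta/4$. Hence $w>\theta/4=\theta^*$.
\item If $s>1$, then \eqref{eq:v} and Proposition~\ref{prop:gap} give $v\le-M'/4=-4\theta^*$. Since $u>0$ and $\theta'\le\theta^*$, we get $w>2\theta^*$.
\end{itemize}
The selected claim is therefore valid modulo $M$.

\emph{Number of rounds.}
A call with parameter $s$ makes at most three readings of its own. By \eqref{eq:range}, each uses a precision parameter of at least $4^{-s}\theta$. Since $M/\theta\le2^{4s+4}$, each takes at most $6s+4+\kappa$ rounds. The recursion tree has fewer than $2s$ calls, and their parameters sum to at most $s(\log s+1)$. The total is at most
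\[
18s(\log s+1)+6s(4+\kappa)=s(18\log s+6\kappa+42).\qedhere
\]
\end{proof}

\protocolthm*

\begin{proof}[Proof of Theorem~\ref{thm:protocol}]
Put $h_0=\lceil\log N\rceil$ and $\theta_0=\gamma/2$. Let $s_0$ be the least element of $\{1,2,4,\dots\}$ such that
\[
2^{s_0}\theta_0>8^{h_0}B,
\]
and put $M_0=2^{s_0+4}\theta_0$. Then $s_0=O(L)$ and $M_0>16B$. By admissibility and \eqref{eq:round}, $\theta_0<d_{\theta_0}([N])\le B$. So the claim $([N],h_0,\theta_0)$ is valid modulo $M_0$.

The parties run $\Boost(s_0,M_0,([N],h_0,\theta_0))$. By Proposition~\ref{prop:boost}, this takes $O(L\log(kL))$ rounds and returns a claim $(I^*,h^*,\theta^*)$ that is valid modulo $M_0$. By \eqref{eq:range}, $\theta^*\le M_0/16$, so
\[
d_{\theta^*}(I^*)>-B-\theta^*>-M_0/8 .
\]
Proposition~\ref{prop:gap} then forces $d_{\theta^*}(I^*)\ge\theta^*$. Consequently,
\[
B\ge d(I^*)\ge\theta^*=2^{s_0}\theta_0\,8^{h^*-h_0}>8^{h^*}B .
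\]
Thus $h^*<0$ and $|I^*|\le1$. Since $d(I^*)>0$, we have $I^*=\{i\}$ with $d_i>0$, and the parties output $i$.
\end{proof}

\memoryprop*

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
\emph{Counting states.}
Here $s_0=O(\log n)$. There are fewer than $4s_0$ comparisons in a run. Their outcomes, together with the round number, determine the active calls, all their claims and moduli, and the position in the current reading. Each comparison uses only the reading just completed. So a party's next bit depends only on the state and its input, and the next state depends only on the state and the bits sent.

At most one call is active for each $s\in\{1,2,4,\dots,s_0\}$. It retains at most five readings, each of at most $k(6s+4+\kappa)$ bits. Summing over $s$ gives $O(s_0)$ retained bits. There are therefore $2^{O(s_0)}=n^{O(1)}$ states.

\emph{Correctness under replacements.}
Call a completed reading of $(W,\theta)$ modulo $M$ \emph{good} if the residue it reveals lies in $\Gamma(\theta,M)$. We show by induction on $s$ that a call with a good entry reading has a good exit reading.

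The relations between sets, scores and moduli in Proposition~\ref{prop:boost} hold whatever the outcomes of the comparisons, so replacements do not affect them. Moreover, the inputs present in the last round of a reading agree with that whole reading and with every other reading retained at that time. Any inference about simultaneously retained readings can thus be made with this one tuple of inputs. The proof of Proposition~\ref{prop:boost} makes only the following inferences about residues.
\begin{enumerate}
\item The entry reading of the first subcall is good. This follows from the caller's entry reading and \eqref{eq:u}.
\item The entry reading of the second subcall is good. It repeats the exit reading of the first subcall, which is good by induction.
\item The caller's exit reading is good. This follows from its entry reading and, when they exist, from its test reading and the exit reading of the second subcall. The latter is good by induction.
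\end{enumerate}
In each case the readings involved are retained at the same time. This completes the induction.

The entry reading of the outermost call is good for every admissible input. Hence its exit reading is good, and this reading is never erased. The returned claim is therefore valid modulo $M_0$ for the final inputs. The end of the proof of Theorem~\ref{thm:protocol}, applied to these inputs, shows that the output is a common zero.
\end{proof}

\mainthm*

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Vanishing on $Z$ is enough.}
Suppose a gate vanishes on $k$ input vectors. Each vector sets at most one of the gate's $k+1$ incoming wires to $1$, so some wire vanishes on all $k$ vectors. Following such wires down to a variable shows that any $k$ zeros of a $k$-circuit have a common zero coordinate.

Now let $C$ vanish on $Z$, and let $|x|\ge n+1$. Then $x$ has at most $(k-1)n$ zero coordinates, and these can be covered by $k-1$ members of $Z$. Together with $x$, these members have no common zero, so $C(x)=1$. Hence $C=\THR^{kn+1}_{n+1}$.

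\emph{Tables.}
Pad the protocol with idle rounds so that every run has exactly $T=O(\log n\log\log n)$ rounds. Call a state \emph{reachable} if it occurs in some run with replacements. For a state $\omega$, let $A_j(\omega)\subseteq Z$ be the set of inputs that would produce the bits retained from party $j$.

A \emph{table} at time $t$ is a family $V=(\omega_\sigma)$ of reachable states with round number $t$, indexed by all maps $\sigma:[k]\to[k]$, such that the sets
\[
S_l(V)=\bigcap_{(\sigma,j):\,\sigma(j)=l}A_j(\omega_\sigma),\qquad l\in[k],
\]
are all nonempty. By Proposition~\ref{prop:memory}, there are $n^{O(1)}$ tables. By backward induction on $t$, we build for each table a $k$-circuit $C_V$ that vanishes on $S_1(V)\cup\dots\cup S_k(V)$.

\emph{Time $T$.}
Let $i$ be the output in the state $\omega_{\mathrm{id}}$. Every tuple in $S_1(V)\times\dots\times S_k(V)$ is an allowed replacement in this state, so it has $i$ as a common zero by Proposition~\ref{prop:memory}. All factors are nonempty, so every member of every $S_l(V)$ is zero at $i$. We take $C_V$ to be the $i$th variable.

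\emph{Time $t<T$.}
Split each $S_l(V)$ into nonempty \emph{classes}. Two inputs share a class if they send the same next bit as party $j$ in state $\omega_\sigma$, for every $(\sigma,j)$ with $\sigma(j)=l$. We regard classes from different indices $l$ as distinct. There are at most $c=k\,2^{k^k}$ classes in all.

Take any classes $E_1,\dots,E_k$, with repetition allowed, where $E_l$ is a class of $S_{\tau(l)}(V)$. For each $\sigma$ and $j$ we have
\[
E_{\sigma(j)}\subseteq S_{\tau(\sigma(j))}(V)\subseteq A_j(\omega_{\tau\circ\sigma}).
\]
So all tuples in $E_{\sigma(1)}\times\dots\times E_{\sigma(k)}$ are allowed replacements in the state $\omega_{\tau\circ\sigma}$. They all send the same bits. They therefore lead to one reachable state $\omega'_\sigma$, and they agree with its retained bits. It follows that $V'=(\omega'_\sigma)$ is a table at time $t+1$ with $E_l\subseteq S_l(V')$ for every $l$. Thus $C_{V'}$ vanishes on $E_1\cup\dots\cup E_k$.

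We now have, for each nonempty family $\mathcal F$ of at most $k$ classes, a circuit $C_{\mathcal F}$ that vanishes on its union. For a larger family, choose distinct members $E_0,\dots,E_k$ and define recursively
\[
C_{\mathcal F}=\THR^{k+1}_2\big(C_{\mathcal F\setminus\{E_0\}},\dots,C_{\mathcal F\setminus\{E_k\}}\big).
\]
On an input from a class $E\in\mathcal F$, only a subcircuit that omits $E$ can equal $1$, and there is at most one such subcircuit. Hence $C_{\mathcal F}$ vanishes on the union of $\mathcal F$. Let $C_V$ be the circuit for the family of all classes. It adds at most $2^c$ gates and $c$ layers to the circuits of time $t+1$.

\emph{Size and depth.}
At time $0$, the table whose entries all equal the initial state has $S_l=Z$ for every $l$. Its circuit vanishes on $Z$ and has depth at most $cT$. Using one copy of $C_V$ for each table gives size $n^{O(1)}$.

\emph{Construction time.}
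We generate the required tables forward from time $0$, merging equal ones. Once the nonempty classes of a table are known, its successors are obtained by simulating one round. It remains to decide in polynomial time whether a prospective class is empty.

Such a class is defined by $|z|\le n$ and by $O(\log s_0)$ complete or partial announcements. Bits are sent least significant first, so each announcement imposes a condition
\[
\left\lfloor\frac{K(|W|-k|z\cap W|)}{\theta}\right\rfloor\equiv r\pmod{2^b}.
\]
Equivalently, there is an integer $q$ such that
\[
r+2^bq\le\frac{K(|W|-k|z\cap W|)}{\theta}<r+2^bq+1 .
\]
By \eqref{eq:range}, applied along the recursion, all coefficients have $O(\log n)$ bits. After clearing denominators, the strict inequality can be written as a weak one between integers.

Consider the sets $W$ that occur in one state. An active call other than the innermost retains only its entry reading and possibly the exit reading of its first subcall. The set in the latter is the input set of its second subcall. So the sets $W$ consist of the input sets of the active calls, which form a chain, and at most three further sets from the innermost call. They cut $[N]$ into $O(\log s_0)$ cells. The common refinement over the $k^k$ states of a table has $(\log\log n)^{O(1)}$ cells.

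Take as integer variables the quotients $q$ and the number of ones of $z$ in each cell, bounded between $0$ and the size of the cell. The class is nonempty exactly when the resulting system has an integer solution. There are $(\log\log n)^{O(1)}$ variables, so Theorem~\ref{thm:kannan} decides this in time polynomial in $n$.
\end{proof}

\weightedthm*

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Let $b=\binom{k+1}2$ and $m=\lceil\ln(2b)/\gamma^2\rceil$. Draw $km+1$ voters independently according to $p$, and feed their variables to the circuit for $\THR^{km+1}_{m+1}$ from Theorem~\ref{thm:main}. This gives a random $k$-circuit $F_0$ of depth $O(\log(1/\gamma)\log\log(4/\gamma))$.

Fix $x$ with $p(x)\le1/k-\gamma$. If $F_0(x)=1$, the fraction of ones among the drawn voters is at least $(m+1)/(km+1)>1/k$. By Theorem~\ref{thm:hoeffding},
\[
q_0:=\mathbb P\big(F_0(x)=1\big)\le e^{-2\gamma^2(km+1)}\le\frac1{2b}.
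\]
Let $F_{t+1}$ be a $\THR^{k+1}_2$ gate applied to $k+1$ independent copies of $F_t$, and let $q_t=\mathbb P(F_t(x)=1)$. A union bound over pairs of copies gives $bq_{t+1}\le(bq_t)^2$, so $q_t\le2^{-2^t}$. For $t=\lceil\log(N+1)\rceil$, this is less than $2^{-N}$. By a union bound over $x$, some outcome of $F_t$ vanishes on every $x$ with $p(x)\le1/k-\gamma$. Its depth exceeds that of $F_0$ by $t=O(\log N)$.
\end{proof}

\end{document}
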